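\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sbkt}[1]{\langle#1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cn}[1]{\|#1\|_{\mathrm c}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Hneq}{{\cal H}_{\mathrm{neq}}}
\newcommand{\Pneq}{P_{\mathrm{neq}}}
\newcommand{\taum}{\tau_{\mathrm{max}}}
\newcommand{\calJ}{{\cal J}}
\newcommand{\frA}{\mathfrak{A}}
\newcommand{\frG}{\mathfrak{G}}
\newcommand{\frh}{\mathfrak{h}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\qedm}{\hfill\mbox{$\blacksquare$}}
\newcommand{\bigno}{\par\bigskip\noindent}
\newcommand{\newremark}{\par\vspace{4pt}\noindent}

\begin{document}

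\noindent
{\bf\large The time spent out of equilibrium by an arbitrary state of the isolated Sachdev--Ye--Kitaev model}
\par\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Goldstein, Hara, and Tasaki showed that every state in an energy shell thermalizes quickly if the nonequilibrium subspace is completely random, and asked for theorems about interacting many-body systems.
We prove such a theorem for the Sachdev--Ye--Kitaev model of $N$ Majorana fermions with random all-to-all couplings of fixed even order.
The nonequilibrium subspace is defined by any finite list of macroscopic few-body observables, chosen independently of the couplings.

Fix a time window of any length and let $N$ be large.
With probability at least $1-e^{-N}$, \emph{every} initial state, evolving unitarily, spends a total time of at most $\tau_*$ out of equilibrium during the window.
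The time $\tau_*$ depends on the precision with which equilibrium is defined, but not on $N$, the window, the energy, or the number of observables.
There is no heat bath and no weak coupling limit, and the state may depend on the couplings in any way.

The proof shows that the retarded Schwinger--Dyson equation holds for $N\to\infty$ in operator norm, and hence in every state.
Positivity of Hadamard products then turns this equation into a decay estimate.
\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{s:intro}

In the approach to thermalization that goes back to von Neumann \cite{vN,GLMTZ}, one describes the nonequilibrium states of an isolated quantum system by a subspace $\Hneq$, with projection $\Pneq$.
One then tries to show that
\begin{equation}
\frac1\tau\int_0^\tau dt\,\sbkt{\varphi(t),\Pneq\,\varphi(t)}\ll1
\label{e:goal}
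\end{equation}
for every initial state $\varphi(0)$.
For $\tau\to\infty$ this follows if all energy eigenstates are in equilibrium.
That argument gives no useful information on how large $\tau$ must be, which is a recognized weakness of the theory \cite{Tasaki16}.

Goldstein, Hara, and Tasaki \cite{GHT,GHT15} determined the time scale when $\Hneq$ is a Haar random subspace of an energy shell.
Up to small corrections, they bounded the left-hand side of \eqref{e:goal} by $\tau_{\rm B}/\tau$ for all initial states at once, where $\tau_{\rm B}=h/(k_{\rm B}T)$.
Related results for random observables and random eigenbases are in \cite{Malabarba,Reimann}.
As is stressed in \cite{GHT}, the setting is not realistic.
Physical Hamiltonians and macroscopic observables are sums of few-body terms, and a Haar rotation of the Hilbert space destroys this structure.
Proving theorems on the time scale in interacting many-body systems was left there as a challenge.

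Later work has approached the problem from several sides.
All initial states can be treated for free fermions \cite{Tasaki24,Roos,HaraKoike}.
Finite-time bounds have been obtained for certain Hamiltonians whose interaction range grows with the system size \cite{Cwiklinski}.
For general Hamiltonians there are finite-time results under assumptions on the state and the observable \cite{GarciaPintos}, and for almost all states of an ensemble with small return probability \cite{Vikram}.

Here we treat the Sachdev--Ye--Kitaev (SYK) model \cite{SY,Kitaev,MS}, the Majorana version of the random two-body ensemble \cite{FW,BF}.
Only the coefficients of a few-body interaction are random.
For a two-body interaction there are of order $N^4$ of them, while the Hilbert space has dimension $2^{N/2}$.
The subspace $\Hneq$ is not random.
It is defined in the usual way, by the values of macroscopic few-body observables that are fixed in advance.
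We prove that, for any fixed $\taum$ and large $N$, with probability exponentially close to one,
\begin{equation}
\int_0^{\taum}dt\,\sbkt{\varphi(t),\Pneq\,\varphi(t)}\le\tau_*
\quad\text{for every normalized $\varphi(0)$},
\label{e:intro}
\end{equation}
where $\tau_*$ does not depend on $N$ or $\taum$.
This gives the same $1/\tau$ law as in \cite{GHT}.
We know of no earlier bound of this kind, covering all initial states and an arbitrary macroscopic observable, for an isolated system with few-body interactions of fixed strength.

Thermalization in the SYK model has been studied extensively by saddle point and numerical methods, for quenches \cite{Eberlein}, for special pure states \cite{KM}, and for eigenstates \cite{SV}.
Rigorous results include bounds on operator growth at infinite temperature \cite{Lucas}, delocalization of eigenvectors \cite{BC,He}, and rapid mixing of a dissipative dynamics at high temperature \cite{CZZ}.
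The difficulty with \eqref{e:intro} is that the worst initial state is chosen after the couplings are known.
It may, for example, be designed to move away from equilibrium.
One therefore cannot fix the state and average over the disorder.

\bigskip
Our proof works with operator norms throughout, and has three main steps.

First we show that the $n$-fold commutator of the Hamiltonian with a fermion is at most $K^nn!$, in an operator norm averaged over the fermion index (Proposition~\ref{p:analytic}).
This takes the place of the Lieb--Robinson bound, whose usual proof fails here because the sum of the absolute values of the couplings at one site diverges.
It implies that the retarded Schwinger--Dyson equation holds in every state.

Second, a macroscopic deviation from equilibrium at one instant forces the Green function to dominate a real kernel $x(t)x(s)$ of rank one.
The self-energy is a Hadamard power of the Green function, so it dominates the same power of this kernel, and this makes $x(t)$ decay (Proposition~\ref{p:decay}).

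Third, a state might be prepared to leave equilibrium many times in unrelated ways.
We use the rotation invariance of the ensemble to show that a Hilbert space of dimension $2^{N/2}$ has room for only a bounded number of such excursions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main result and its implications}

\subsection{The model and the nonequilibrium subspace}
\label{s:setting}

Let $N$ be even, and let $\psi_1,\ldots,\psi_N$ be hermitian operators on a Hilbert space of dimension $D=2^{N/2}$ with $\{\psi_j,\psi_l\}=2\delta_{jl}$.
For $I=\{j_1<\cdots<j_n\}\subset\{1,\ldots,N\}$ we write $\psi_I=\psi_{j_1}\cdots\psi_{j_n}$.
These monomials form a basis of the space of all operators, so one can speak of the degree and the parity of an operator.
When $|I|$ is even, $\Gamma_I:=i^{|I|/2}\psi_I$ is hermitian and unitary.

Fix an even integer $q\ge2$ and an energy $\calJ>0$.
The SYK Hamiltonian is
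\begin{equation}
H=\calJ\sigma\sum_{|I|=q}J_I\,\Gamma_I,\qquad \sigma^2=\frac{(q-1)!}{4N^{q-1}},
\label{e:H}
\end{equation}
where the $J_I$ are independent standard Gaussian variables\footnote{This is the usual extensive normalization. Our $\calJ$ differs from the coupling constant of \cite{MS} by a factor depending only on $q$.}.
The case $q=4$ describes a two-body interaction.
States evolve by $\varphi(t)=e^{-iHt/\hbar}\varphi(0)$.

Fix also an even integer $k\ge2$.
A \emph{macroscopic observable} of order $k$ is an operator
\begin{equation}
M=\frac1N\sum_I m_I\,\Gamma_I,\qquad\text{with}\quad \sum_{I\ni j}|m_I|\le1\ \text{ for every $j$},
\label{e:M}
\end{equation}
where the $m_I$ are real and $I$ runs over the sets with $|I|\in\{2,4,\ldots,k\}$.
Up to normalization, this is the density of any extensive few-body quantity in which each fermion takes part with bounded total weight, with its constant term removed.
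If the fermions are paired into $N/2$ orbitals, examples are the particle density in any set of orbitals, currents, and finite-range correlation functions averaged over a lattice.

Let $M_1,\ldots,M_r$ be macroscopic observables, and let $\varepsilon>0$ be the precision with which they are observed.
Since they need not commute, we combine them into the single operator
\begin{equation}
\Theta=\sum_{\rho=1}^r\Bigl(|M_\rho|-\frac\varepsilon2\Bigr)_+,
\end{equation}
where $(x)_+=\max\{x,0\}$.
We define $\Hneq$ as the spectral subspace $\Theta\ge\varepsilon/2$, and $\Pneq$ as the projection onto it.
For a single observable this is just the subspace $|M|\ge\varepsilon$.
Remark~3 below shows that zero is the correct equilibrium value at every energy, so we do not need to restrict to an energy shell.

\subsection{Assumptions and main result}

Apart from \eqref{e:M}, our only assumption is that the observables are chosen before the couplings are drawn.
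The following theorem is proved in section~\ref{s:pre}, using Proposition~\ref{p:limit}.

\begin{theorem}
\label{t:main}
There is a constant $C_0$, depending only on $q$ and $k$, with the following property.
Fix $\varepsilon\in(0,1)$, an integer $r\ge1$, and $\taum>0$, and set
\begin{equation}
\tau_*:=\frac{C_0}{\varepsilon^{2q}}\,\frac{\hbar}{\calJ}.
\end{equation}
Let $N$ exceed a threshold that depends only on $q$, $k$, $\varepsilon$, $r$, and $\calJ\taum/\hbar$.
Let $M_1,\ldots,M_r$ be any nonrandom macroscopic observables of order $k$.
Then, with probability at least $1-e^{-N}$, every normalized initial state $\varphi(0)$ satisfies
\begin{equation}
\int_0^{\taum}dt\,\sbkt{\varphi(t),\Pneq\,\varphi(t)}\le\tau_*,
\label{e:main}
\end{equation}
and, for every $\tau>0$,
\begin{equation}
\frac1\tau\int_0^\tau dt\,\sbkt{\varphi(t),\Pneq\,\varphi(t)}\le\frac{\tau_*}{\tau}+\frac{\tau_*}{\taum}.
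\label{e:main2}
\end{equation}
\end{theorem}

\bigno
{\em Remarks:}\/
1. At fixed $\varepsilon$, the order $\hbar/\calJ$ cannot be improved.
Take $\varepsilon=1/4$ and $M=N^{-1}\sum_{a=1}^{N/2}i\psi_{2a-1}\psi_{2a}$, and start from the state with $M=\|M\|=1/2$.
Since $\|[\Gamma_I,M]\|\le2q/N$, Lemma~\ref{l:K} gives $\|[H,M]\|\le\text{const}\,\calJ$ with probability close to one.
The expectation of $M$ therefore stays above $3/8$, and that of $\Pneq$ above $1/2$, for a time of order $\hbar/\calJ$.
\newremark
2. A statement about all initial states cannot hold at a prescribed time, because one can evolve a nonequilibrium state backward.
Likewise one cannot take $\taum=\infty$ at fixed $N$, because of recurrences.
\newremark
3. Applying \eqref{e:main} to an energy eigenstate shows that its expectation of $\Pneq$ is at most $\tau_*/\taum$, which is arbitrarily small for large $N$.
The same then holds for every microcanonical or canonical state.
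\newremark
4. The proof contains a compactness argument, and gives no explicit threshold for $N$.
We do not claim that the exponent $2q$ is optimal.

\subsection{Physical implications of the theorem}

By \eqref{e:main}, the times in $[0,\taum]$ at which the system is found out of equilibrium with probability at least $\eta$ have total length at most $\tau_*/\eta$.
This limits all excursions from equilibrium taken together, and not just the first relaxation.
In particular no state, however finely tuned, shows a persistent oscillation of a given macroscopic observable with an amplitude of order one.
A classical chaotic system need not have this property, since an unstable periodic orbit may stay out of equilibrium forever.

The time $\tau_*$ is set by the interaction strength and does not involve the temperature.
This does not conflict with the expectation that small deviations at low temperature relax on the scale $\hbar/(k_{\rm B}T)$ \cite{KimFradkin}.
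The theorem concerns deviations larger than a fixed $\varepsilon$, and says nothing about the final tail.

The conclusion of \cite{GHT} was that the slowness of real relaxation, which grows with the size of the system, calls for an explanation.
Theorem~\ref{t:main} shows that the few-body form of the Hamiltonian and the observables is not enough to provide one.
With this form imposed, and nothing else, typicality still gives a time independent of the system size, even for the worst initial state.
Some further structure, such as locality in space, is needed.

Finally, we do not treat observables built from the couplings themselves.
Nor do we prove that the Green function approaches the thermal one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary considerations and the proof of Theorem~\protect\ref{t:main}}
\label{s:pre}

In this section we introduce the Green function as an operator, state two propositions, and deduce the theorem from them.

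From now on $\hbar=\calJ=1$.
The letters $C$ and $c$ denote positive constants which depend only on $q$ and $k$ and may change from line to line.
Any further dependence is shown by a subscript.
We write $\av_j=N^{-1}\sum_{j=1}^N$, and more generally $\av_a$ for the arithmetic mean over the range of an index $a$.
We set $LX=i[H,X]$ and $X(t)=e^{tL}X$.

Define the operators
\begin{gather}
G(t,s)=\av_j\psi_j(t)\psi_j(s),\\
G_+(t,s)=\frac{G(t,s)+G(s,t)}2,\qquad
\Sigma(t,s)=\frac{G(t,s)^{q-1}+G(s,t)^{q-1}}2 .
\end{gather}
Note that $G(t,s)^*=G(s,t)$, $G(t,t)=1$, and $\|G(t,s)\|\le1$.
To a macroscopic observable $M$ we associate
\begin{equation}
Y_j=-i\sum_{I\ni j}\frac{m_I}{|I|}\,\psi_j\Gamma_I,\qquad
B(s,t)=i\av_j\psi_j(s)\,Y_j(t).
\label{e:YB}
\end{equation}
Each $Y_j$ is hermitian and odd, does not contain $\psi_j$, and has norm at most one.
Moreover
\begin{equation}
B(t,t)=M(t).
\label{e:BM}
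\end{equation}
We write $B_\rho$ for the operator associated with $M_\rho$.
By a \emph{test function} we mean a finitely supported map $u:\bbQ\to\bbQ$.
We set $\psi_j(u)=\sum_su(s)\psi_j(s)$, and define $G(u,u')$ and $B(u,t)$ by linearity in the same way.

It is convenient to express limits in operator norm as exact identities.
Let $N$ run through an infinite set of even integers.
Let $\frA$ be the C$^*$-algebra of bounded sequences $(X_N)$ of operators, modulo the sequences with $\|X_N\|\to0$.
Its norm is $\limsup_N\|X_N\|$, and the same formula gives the norm of a finite matrix with entries in $\frA$.
Once a Hamiltonian and observables are chosen for each $N$, the operators above define elements of $\frA$.
We denote by $\frG$ the C$^*$-subalgebra generated by the $G(t,s)$.

The first proposition contains everything we need from probability theory.
It is proved in section~\ref{s:core}.

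\begin{proposition}
\label{p:limit}
Let $r$ nonrandom macroscopic observables of order $k$ be given for each $N$.
There are events ${\cal E}_N$, with $\prob[{\cal E}_N]\ge1-e^{-N}$ for all large $N$, such that the following hold in $\frA$ whenever the Hamiltonian belongs to ${\cal E}_N$ for all large $N$.

\smallskip\noindent
{\em (a)} $G(t,s)$ is norm continuous on $\bbR^2$.
The elements $G(t,s)$ with $t,s\in\bbR$ and $M_\rho(t)$ with $t\in\bbQ$ all commute with each other.

\smallskip\noindent
{\em (b)} For all real $t$ and $t_0$,
\begin{equation}
G_+(t,t_0)=1-\int_{t_0}^tdt'\int_{t_0}^{t'}ds\,\Sigma(t',s)\,G_+(s,t_0).
\label{e:SD}
\end{equation}

\noindent
{\em (c)} $B_\rho(s,t)$ is hermitian for $s\in\bbR$ and $t\in\bbQ$.

\smallskip\noindent
{\em (d)} For any $n\ge1$, any indices $\rho_\alpha$, rational times $t_\alpha$, and test functions $u_\alpha$ with $\alpha=1,\ldots,n$, and any hermitian $f\in\frG$,
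\begin{equation}
\Bigl\|f\sum_{\alpha=1}^nB_{\rho_\alpha}(u_\alpha,t_\alpha)\Bigr\|
\le C\sqrt n\,\Bigl\|\bigl(f\,G(u_\alpha,u_\beta)\,f\bigr)_{\alpha,\beta=1}^n\Bigr\|^{1/2}.
\label{e:cap}
\end{equation}
\end{proposition}

Equation \eqref{e:SD} is the familiar retarded Schwinger--Dyson equation \cite{MS,Eberlein}, now valid without reference to a state.
In \eqref{e:cap} the important feature is the factor $\sqrt n$ in place of the trivial $n$.
It says that a state cannot have large values of many such quantities for mutually orthogonal $u_\alpha$.

Equation \eqref{e:SD} does not determine the Green function, since it leaves the imaginary part free.
The second proposition shows that it nevertheless forces decay.

\begin{proposition}
\label{p:decay}
Let $g(t,s)$ be a continuous positive semi-definite kernel on $\bbR^2$ with $g(t,t)=1$.
Suppose that \eqref{e:SD} holds with $G_+$ and $\Sigma$ replaced by $\operatorname{Re}g$ and $\operatorname{Re}(g^{q-1})$.
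Let $\frh$ be the real Hilbert space spanned by vectors $v(t)$, $t\in\bbR$, with $\sbkt{v(t),v(s)}=\operatorname{Re}g(t,s)$.

Let $x$ be a real function such that $g(t,s)-x(t)x(s)$ is positive semi-definite.
Then $x(t)=\sbkt{v(t),z}$ for some $z\in\frh$ with $\|z\|\le1$.
Moreover $|x'(t)|\le1$, and
\begin{equation}
\int_{-\infty}^\infty dt\,x(t)^q\le2 .
\label{e:decay}
\end{equation}
\end{proposition}

We prove it at the end of this section.

\bigno
{\em Proof of Theorem~\ref{t:main}, assuming Propositions~\ref{p:limit} and \ref{p:decay}:}\/
Since \eqref{e:main} concerns all initial states, it applies to every interval of length $\taum$.
Covering $[0,\tau]$ by at most $1+\tau/\taum$ such intervals gives \eqref{e:main2}.
It thus suffices to prove \eqref{e:main}, and we may assume that $\taum$ is an integer.

Suppose that the assertion fails for a given value of $C_0$.
Then for infinitely many $N$ there are observables for which \eqref{e:main} is violated with probability larger than $e^{-N}$.
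For each large $N$ of this kind we choose a Hamiltonian in ${\cal E}_N$ which violates it.
We shall deduce an upper bound on $C_0$ that depends only on $q$ and $k$.

\medskip
{\em Step 1: Choice of a limiting state.}\/
Let $h=1/(q\taum)$ and ${\cal T}=\{0,h,2h,\ldots,\taum-h\}$.
Put $Q=\min\{1,2\Theta/\varepsilon\}$, so that $\Pneq\le Q$.
Then
\begin{equation}
\tau_*<\Bigl\|\int_0^{\taum}dt\,Q(t)\Bigr\|
=\Bigl\|\int_0^hds\sum_{t\in{\cal T}}Q(t+s)\Bigr\|
\le h\Bigl\|\sum_{t\in{\cal T}}Q(t)\Bigr\| .
\end{equation}
By (a), the $G(t,s)$ and the $M_\rho(t)$ with $t\in{\cal T}$ generate a commutative C$^*$-subalgebra of $\frA$, which contains each $Q(t)$ with $t\in{\cal T}$.
This subalgebra has a character $\omega$ with $h\sum_{t\in\cal T}\omega(Q(t))\ge\tau_*$.
We extend $\omega$ to a state on $\frA$.
By the Schwarz inequality, $\omega(fX)=\omega(f)\,\omega(X)$ for all $f\in\frG$ and $X\in\frA$.

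Let $t_1,\ldots,t_n$ be the times in ${\cal T}$ at which $\omega(Q(t))>0$.
Since $Q\le1$, we have
\begin{equation}
\tau_*\le nh .
\label{e:nh}
\end{equation}
For each $\alpha$ there is an index $\rho_\alpha$ with $|\omega(M_{\rho_\alpha}(t_\alpha))|\ge\varepsilon/2$.
Define
\begin{equation}
g(t,s)=\omega\bigl(G(t,s)\bigr),\qquad x_\alpha(s)=\omega\bigl(B_{\rho_\alpha}(s,t_\alpha)\bigr).
\end{equation}
By \eqref{e:BM},
\begin{equation}
|x_\alpha(t_\alpha)|\ge\varepsilon/2 .
\label{e:diag}
\end{equation}

\medskip
{\em Step 2: Each $x_\alpha$ decays.}\/
The kernel $g$ is positive semi-definite by the definition of $G$.
By (a) and (b), and because $\omega$ is multiplicative on $\frG$, it satisfies the other assumptions of Proposition~\ref{p:decay}.
The function $x_\alpha$ is real by (c).

Let $F_j=\sum_\beta c_\beta\psi_j(s_\beta)$ with complex $c_\beta$, and let $X=\av_jF_j^*\,Y_j(t_\alpha)$, where $Y_j$ belongs to $M_{\rho_\alpha}$.
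Since $\|Y_j\|\le1$, we have $XX^*\le\av_jF_j^*F_j$.
Together with $|\omega(X)|^2\le\omega(XX^*)$ this gives
\begin{equation}
\Bigl|\sum_\beta c_\beta^*\,x_\alpha(s_\beta)\Bigr|^2\le\sum_{\beta,\gamma}c_\beta^*\,g(s_\beta,s_\gamma)\,c_\gamma .
\end{equation}
Thus Proposition~\ref{p:decay} applies, and $x_\alpha(t)=\sbkt{v(t),z_\alpha}$ with $\|z_\alpha\|\le1$.
The derivative of $x_\alpha^q$ is bounded by $q$, so \eqref{e:decay} yields
\begin{equation}
h\sum_{\beta=1}^nx_\alpha(t_\beta)^q\le2+qh\taum=3 .
\label{e:rows}
\end{equation}

\medskip
{\em Step 3: The $z_\alpha$ lie close to a subspace of bounded dimension.}\/
Identify $\frG$ with the algebra of continuous functions on its spectrum.
In \eqref{e:cap} take $f$ with $0\le f\le1$ and $\omega(f)=1$, supported in a small neighborhood of the point $\omega|_\frG$.
Shrinking the neighborhood, we find
\begin{equation}
\Bigl|\sum_{\alpha=1}^n\sbkt{w_\alpha,z_\alpha}\Bigr|
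\le C\sqrt n\,\bigl\|\bigl(g(u_\alpha,u_\beta)\bigr)_{\alpha,\beta}\bigr\|^{1/2},
\end{equation}
where $w_\alpha=\sum_su_\alpha(s)v(s)$.
The matrix on the right and its complex conjugate are both positive semi-definite, and their sum is $2(\sbkt{w_\alpha,w_\beta})_{\alpha,\beta}$.
Hence
\begin{equation}
\Bigl|\sum_{\alpha=1}^n\sbkt{w_\alpha,z_\alpha}\Bigr|
\le C\sqrt n\,\bigl\|\bigl(\sbkt{w_\alpha,w_\beta}\bigr)_{\alpha,\beta}\bigr\|^{1/2}.
\label{e:cap2}
\end{equation}
Since $v(t)$ is continuous, this extends by density to all $w_1,\ldots,w_n\in\frh$.

Write the singular value decomposition $z_\alpha=\sum_\nu\lambda_\nu\,o_\nu(\alpha)\,e_\nu$, with $\lambda_\nu>0$ and with orthonormal vectors $o_\nu\in\bbR^n$ and $e_\nu\in\frh$.
The vectors $w_\alpha=\sum_\nu o_\nu(\alpha)e_\nu$ have a projection as their Gram matrix.
For this choice \eqref{e:cap2} reads
\begin{equation}
\sum_\nu\lambda_\nu\le C\sqrt n .
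\label{e:trace}
\end{equation}

\medskip
{\em Step 4: Counting.}\/
Define $y_\nu\ge0$ by $y_\nu^2=\sum_{\beta=1}^n\sbkt{v(t_\beta),e_\nu}^2$.
Then
\begin{equation}
\sum_\nu y_\nu^2\le n,\qquad \sum_\nu\lambda_\nu^2y_\nu^2=\sum_{\alpha,\beta=1}^nx_\alpha(t_\beta)^2 .
\end{equation}
From \eqref{e:diag}, the Schwarz inequality, H\"older's inequality, and \eqref{e:trace}, we get
\begin{align}
\frac{n\varepsilon}2&\le\sum_\alpha|\sbkt{v(t_\alpha),z_\alpha}|\le\sum_\nu\lambda_\nu y_\nu\notag\\
&\le\Bigl(\sum_\nu\lambda_\nu\Bigr)^{1/2}\Bigl(\sum_\nu y_\nu^2\Bigr)^{1/4}\Bigl(\sum_\nu\lambda_\nu^2y_\nu^2\Bigr)^{1/4}
\le Cn\,\Bigl(\av_{\alpha,\beta}x_\alpha(t_\beta)^2\Bigr)^{1/4}.
\end{align}
By Jensen's inequality, $\av_{\alpha,\beta}x_\alpha(t_\beta)^q\ge c\,\varepsilon^{2q}$.
On the other hand, \eqref{e:rows} bounds the same average by $3/(nh)$.
Thus $nh\le C\varepsilon^{-2q}$, and \eqref{e:nh} gives $C_0\le C$.
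The theorem therefore holds for any larger $C_0$.\qedm

\bigno
{\em Proof of Proposition~\ref{p:decay}:}\/
Using real coefficients in the positivity assumption, we see that $v(t)\mapsto x(t)$ extends to a linear functional of norm at most one on $\frh$.
This gives $z$.

We now represent the memory term in \eqref{e:SD} by a linear reservoir, an idea familiar from \cite{FKM}.
By Schur's theorem on Hadamard products, the kernel $\operatorname{Re}(g^{q-1})$ is positive semi-definite.
Hence there is a real Hilbert space containing a continuous curve of unit vectors $\eta(t)$ with
\begin{equation}
\sbkt{\eta(t),\eta(s)}=\operatorname{Re}\bigl(g(t,s)^{q-1}\bigr),
\end{equation}
and a unit vector $e$ orthogonal to all of them.
Write a vector of this space as $ye+b$ with $y\in\bbR$ and $b\perp e$, and consider the equations
\begin{equation}
y'(t)=-\sbkt{\eta(t),b(t)},\qquad b'(t)=y(t)\,\eta(t).
\label{e:bath}
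\end{equation}
They conserve $y^2+\|b\|^2$, so their propagator $V(t,t_0)$ is orthogonal.

For the solution which equals $e$ at time $t_0$, elimination of $b$ shows that $y(t)$ solves the same Volterra equation as $\operatorname{Re}g(t,t_0)$.
By uniqueness, $\sbkt{e,V(t,t_0)e}=\operatorname{Re}g(t,t_0)$ for all $t$ and $t_0$.
We may therefore identify $v(t)$ with $V(0,t)e$, and $\frh$ with the closed span of these vectors.

Now take the solution $V(t,0)z$.
Its component along $e$ is $\sbkt{v(t),z}=x(t)$, and its other component satisfies $\|b(t)\|\le1$.
The first equation in \eqref{e:bath} gives $|x'|\le1$.
The second gives, for any $T>0$,
\begin{equation}
\int_{-T}^Tdt\int_{-T}^Tds\,x(t)\,\operatorname{Re}\bigl(g(t,s)^{q-1}\bigr)\,x(s)=\|b(T)-b(-T)\|^2\le4 .
\label{e:diss}
\end{equation}
Write $g$ as the sum of $x(t)x(s)$ and a positive semi-definite kernel, and expand the power.
By Schur's theorem again, $g(t,s)^{q-1}-x(t)^{q-1}x(s)^{q-1}$ is positive semi-definite.
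The left-hand side of \eqref{e:diss} is thus at least $\bigl(\int_{-T}^Tdt\,x(t)^q\bigr)^2$.\qedm

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main proposition and its proof}
\label{s:core}

This section contains the estimates on the random dynamics.
We state a bound on nested commutators, derive Proposition~\ref{p:limit} from it, and finally prove the bound.
Three facts about Gaussian variables that we use are collected in the Appendix.

For a finite family of operators $F=(F_a)$ we define
\begin{equation}
\cn{F}=\|\av_aF_a^*F_a\|^{1/2},\qquad \tn{F}=\max\bigl\{\cn{(F_a)},\cn{(F_a^*)}\bigr\}.
\end{equation}
A single operator counts as a family with one member.
Both norms are unchanged by real time evolution and by orthogonal transformations of the index.
Regarding families as block rows and columns, one sees that
\begin{equation}
\tn{(F_aF'_b)_{a,b}}\le\tn F\,\tn{F'},\qquad \|\av_aF_aF'_a\|\le\tn F\,\tn{F'} .
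\label{e:products}
\end{equation}
We write $\|\cdot\|_p$ for the $L^p$ norm of a real random variable.
For a random operator it means the $L^p$ norm of the operator norm.
Taylor coefficients in time are denoted by $X^{[n]}=L^nX/n!$.

\begin{proposition}
\label{p:analytic}
Let $N\ge q$ and $b_n=\tn{(\psi_j^{[n]})_j}$.
For $p\ge N$ and $1\le n\le N$,
\begin{equation}
\|b_n\|_{p/n}\le\bigl(C\sqrt{p/N}\,\bigr)^n .
\label{e:moments}
\end{equation}
There is a constant $K$, depending only on $q$, such that the event
\begin{equation}
\Omega=\{\,b_n\le K^n\text{ for all }n\ge0\,\}
\end{equation}
has probability at least $1-(N+1)e^{-2N}$.
\end{proposition}

Both proofs in this section start from the equation of motion, which we now write down.
The letter $A$ will denote a set of $q-1$ indices.
Note that $4\sigma^2$ times the number of such sets is at most one.
The operator $X_A=i^{q/2+1}\psi_A$ is hermitian, and for $j\notin A$ there is a sign $s_{jA}$ with $\Gamma_{A\cup\{j\}}=-is_{jA}X_A\psi_j$.
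Put $J_{jA}=s_{jA}J_{A\cup\{j\}}$ and $\partial_{jA}=s_{jA}\,\partial/\partial J_{A\cup\{j\}}$, and let both be zero if $j\in A$.
Then
\begin{equation}
\psi_j'(t)=2\sigma\sum_AJ_{jA}X_A(t).
\end{equation}
Duhamel's formula gives $\partial_{jA}X_A(t)=\sigma\int_0^tds\,[X_A(s)\psi_j(s),X_A(t)]$ for $j\notin A$.
The force therefore splits exactly into a noise and a reaction,
\begin{equation}
\psi_j'(t)=\xi_j(t)+\int_0^tds\,R_j(t,s),
\label{e:eom}
\end{equation}
where
\begin{align}
\xi_j(t)&=2\sigma\sum_A(J_{jA}-\partial_{jA})X_A(t),\label{e:xi}\\
R_j(t,s)&=2\sigma^2\sum_{A\not\ni j}[X_A(s)\psi_j(s),X_A(t)].\label{e:R}
\end{align}

We need one estimate for each part.
Let $J'$ be an independent copy of $J$.
For a fixed family $F=(F_{jA})$ and $p\ge N$,
\begin{equation}
\Bigl\|2\sigma\av_j\sum_AJ'_{jA}F_{jA}\Bigr\|_p\le C\sqrt{p/N}\;\tn F .
\label{e:noise}
\end{equation}
This follows from Lemma~\ref{l:K}.
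Indeed each $J'_I$ occurs in $q$ terms, so the quantity $v$ in that lemma is at most $(q/N)\tn F^2$.
For any families $(F_A)$, $(W_j)$, and $(F'_A)$,
\begin{equation}
\Bigl\|\Bigl(2\sigma^2\sum_{A\not\ni j}[F_AW_j,F'_A]\Bigr)_j\Bigr\|_{\mathrm c}\le\tn F\,\tn W\,\tn{F'} .
\label{e:reaction}
\end{equation}
To see this, take a vector $\phi$ and average over $j$ the two inequalities
\begin{align*}
\Bigl\|4\sigma^2\sum_{A\not\ni j}F_AW_jF'_A\phi\Bigr\|^2&\le\tn F^2\av_A\|W_jF'_A\phi\|^2,\\
\Bigl\|4\sigma^2\sum_{A\not\ni j}F'_AF_AW_j\phi\Bigr\|^2&\le\tn F^2\tn{F'}^2\|W_j\phi\|^2 .
\end{align*}
Finally, the increasing $(q-1)$-tuples make up a fraction at least $c$ of all $(q-1)$-tuples.
The Leibniz rule and \eqref{e:products} therefore give
\begin{equation}
\tn{(X_A^{[n]})_A}\le C\sum_{n_1+\cdots+n_{q-1}=n}b_{n_1}\cdots b_{n_{q-1}} .
\label{e:Xn}
\end{equation}

\subsection{Proof of Proposition~\protect\ref{p:limit}}

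Here we assume Proposition~\ref{p:analytic}.
The symbol $o(1)$ denotes a quantity whose norm is bounded on $\Omega$ by a nonrandom sequence tending to zero as $N\to\infty$.
This sequence may depend on the times, test functions, and polynomials involved, but not on the observables.

\subsubsection{Approximate commutation}

Call a family $Y_a=\sum_Sy_{aS}\psi_S$, with $a=1,\ldots,N$, \emph{regular} if its members are hermitian, have the same parity and degree at most $k$, and satisfy
\begin{equation}
\sum_S|y_{aS}|\le2^k\ \text{ for every }a,\qquad
\sum_a\sum_{S\ni j}|y_{aS}|\le2^k\ \text{ for every }j .
\label{e:regular}
\end{equation}
Examples are $Y_a=\psi_a$, the family in \eqref{e:YB}, and the constant family $Y_a=M$.
We write $[Y,F\}$ for the anticommutator if both operators are odd, and for the commutator otherwise.

\begin{lemma}
\label{l:comm}
Let $(Y_a)$ be regular.
If $(F_b)$ is a family of definite parity and degree at most $d$, then
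\begin{equation}
\tn{([Y_a,F_b\})_{a,b}}\le C_d\,N^{-1/2}\,\tn F .
\label{e:lowdeg}
\end{equation}
For real $t,s,s'$, uniformly over all regular families,
\begin{equation}
\tn{([Y_a(t),\psi_j(s)\})_{a,j}}=o(1),\qquad \tn{([Y_a(t),G(s,s')])_a}=o(1).
\label{e:asympt}
\end{equation}
\end{lemma}

\noindent
{\em Proof:}\/
Let $\theta_j$ be the automorphism which changes the sign of $\psi_j$ only.
Then $\Delta_j=(1-\theta_j)/2$ keeps the monomials that contain $\psi_j$ and removes the others.
Put $\Delta_T=\prod_{j\in T}\Delta_j$.

We first bound these derivatives by the argument used for influences of bounded functions on the discrete cube \cite{FHKL}.
Fix a set $V$ of indices.
For $x\in[-1,1]$, the map $\psi_S\mapsto x^{|S\cap V|}\psi_S$ is a convex combination of products of the $\theta_j$, and so does not increase $\cn{\cdot}$.
Applied to $F$, it gives a polynomial in $x$ of degree at most $d$, whose derivative at $x=1$ is $\sum_{j\in V}\Delta_jF$.
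Markov's inequality for polynomials\footnote{A polynomial of degree $d$ satisfies $\max_{[-1,1]}|P'|\le d^2\max_{[-1,1]}|P|$. By the Hahn--Banach theorem this also holds for coefficients in a normed space.} bounds this derivative by $d^2\cn F$.
Hence $\cn{\sum_j\pm\Delta_jF}\le2d^2\cn F$ for every choice of signs.
Averaging over the signs, we obtain
\begin{equation}
\av_b\sum_j\|(\Delta_jF_b)\phi\|^2\le4d^4\cn F^2
\end{equation}
for every unit vector $\phi$.
The family $(\Delta_jF_b)_{b,j}$ again has degree at most $d$, so we can iterate and get
\begin{equation}
\av_b\sum_{1\le|T|\le k}\|(\Delta_TF_b)\phi\|^2\le C_d\cn F^2 .
\label{e:influence}
\end{equation}

By checking monomials one finds $[\psi_S,F\}=\psi_S\,(1-\prod_{j\in S}\theta_j)F$.
Substituting $\theta_j=1-2\Delta_j$ gives
\begin{equation}
[Y_a,F_b\}=-\sum_{1\le|T|\le k}(-2)^{|T|}(\Delta_TY_a)(\Delta_TF_b).
\end{equation}
By \eqref{e:regular}, the matrix $(2^{|T|}\|\Delta_TY_a\|)_{a,T}$ has row sums and column sums at most $C$, so its norm is at most $C$.
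With \eqref{e:influence} this yields $\av_b\sum_a\|[Y_a,F_b\}\phi\|^2\le C_d\cn F^2$.
Dividing by $N$, and repeating the argument for $(F_b^*)$, proves \eqref{e:lowdeg}.

For \eqref{e:asympt} we may take $t=0$.
On $\Omega$, summing the Taylor series in the imaginary direction shows that
\begin{equation}
\tn{(\psi_j(z))_j}\le2\quad\text{for}\quad|\operatorname{Im}z|\le1/(2K).
\label{e:strip}
\end{equation}
Let $\chi$ map the unit disc conformally onto this strip, with $\chi(0)=0$.
The $n$-th Taylor coefficient of $\psi_j(\chi(\cdot))$ is a fixed linear combination of $\psi_j^{[0]},\ldots,\psi_j^{[n]}$, and has $\tn\cdot\le2$ by Cauchy's estimate.
We truncate this series at the point $\chi^{-1}(s)$.
For any $\delta>0$, this approximates $(\psi_j(s))_j$ within $\delta$ by an odd family whose degree is bounded in terms of $s$, $\delta$, and $q$.
By \eqref{e:products}, $G(s,s')$ is then approximated in norm by an even operator of bounded degree.
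Apply \eqref{e:lowdeg} to the approximations and \eqref{e:products} to the errors.
Letting $N\to\infty$ and then $\delta\to0$ proves \eqref{e:asympt}.\qedm

\bigskip
Taking $Y_a=M$ in \eqref{e:asympt}, and taking $Y_a=\psi_a$ together with \eqref{e:products}, we find
\begin{equation}
[M(t),G(s,s')]=o(1),\qquad[G(t,t'),G(s,s')]=o(1).
\label{e:central}
\end{equation}
Since $b_1\le K$ on $\Omega$, the operators $G(s,s')$ and $B(s,t)$ are Lipschitz in $s$ and $s'$ with constant $K$.

\subsubsection{The Schwinger--Dyson equation}

Take the anticommutator of \eqref{e:eom} with $\psi_j/2$ and average over $j$.
This gives
\begin{equation}
\frac{d}{dt}G_+(t,0)=\zeta(t)+\frac12\int_0^tds\,\av_j\{R_j(t,s),\psi_j\},
\label{e:preSD}
\end{equation}
where $\zeta(t)=\frac12\av_j\{\xi_j(t),\psi_j\}$.

We first evaluate the reaction term at real times.
Put $S(t,s)=4\sigma^2\sum_AX_A(t)X_A(s)$.
Up to an error $O(1/N)$ from repeated indices, $S(t,s)$ equals
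\begin{equation}
\av_{a_1,\ldots,a_{q-1}}\psi_{a_{q-1}}(t)\cdots\psi_{a_1}(t)\,\psi_{a_1}(s)\cdots\psi_{a_{q-1}}(s).
\end{equation}
We perform the averages starting with the innermost one, and use \eqref{e:asympt} to move each factor $G(t,s)$ out.
The result is $S(t,s)=G(t,s)^{q-1}+o(1)$.
Since $\psi_j(s)$ anticommutes with $X_A(s)$ for $j\notin A$, \eqref{e:R} can be written as
\begin{equation}
R_j(t,s)=-\tfrac12\bigl(\psi_j(s)S(s,t)+S(t,s)\psi_j(s)\bigr)+O(1/N).
\end{equation}
Using \eqref{e:asympt} and \eqref{e:central} once more, we obtain
\begin{equation}
\tfrac12\av_j\{R_j(t,s),\psi_j\}=-\Sigma(t,s)\,G_+(s,0)+o(1).
\label{e:memory}
\end{equation}

Next we treat the noise term.
Because $\psi_j$ does not depend on $J$, the coefficient of $t^n$ in $\zeta(t)$ is
\begin{equation}
\zeta_n=\sigma\av_j\sum_A(J_{jA}-\partial_{jA})\{X_A^{[n]},\psi_j\}.
\end{equation}
The operator $X_A^{[n]}$ has degree $n$ in $J$ and degree at most $(n+1)q$ in the fermions.
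We apply Lemma~\ref{l:B}, then \eqref{e:noise}, and then \eqref{e:lowdeg}.
For $N\ge n$ this gives
\begin{equation}
\|\zeta_n\|_{2N}\le C_nN^{-1/2}\bigl\|\,\tn{(X_A^{[n]})_A}\,\bigr\|_{2N}\le C_nN^{-1/2}.
\label{e:zeta}
\end{equation}
For $n\ge1$, the last step uses \eqref{e:Xn}, H\"older's inequality, and \eqref{e:moments} with $p=2Nn$.

\begin{lemma}
\label{l:SD}
For any sequence of Hamiltonians in $\Omega$ such that $\|\zeta_n\|\to0$ for each $n$, equation \eqref{e:SD} holds in $\frA$.
\end{lemma}

\noindent
{\em Proof:}\/
All terms of \eqref{e:preSD} are entire functions of $t$.
For $z,z'$ in the strip \eqref{e:strip}, the bound \eqref{e:reaction} gives $\cn{(R_j(z,z'))_j}\le C$.
The same holds for the adjoint family, since $R_j(z,z')^*=R_j(\bar z,\bar z')$.
With Cauchy's estimate for the left-hand side of \eqref{e:preSD}, we get $\|\zeta(z)\|\le C(1+|z|)$ for $|\operatorname{Im}z|<1/(4K)$.

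For any unit vectors $\phi_N$ and $\phi'_N$, the functions $\sbkt{\phi_N,\zeta(z)\phi_N'}$ thus form a normal family in this strip.
Every limit point has vanishing Taylor series at the origin, and so is zero.
Hence $\|\zeta(t)\|\to0$ for every real $t$.
Now integrate \eqref{e:preSD}, using \eqref{e:memory} and dominated convergence.
This gives \eqref{e:SD} for $t_0=0$, and conjugation by $e^{iHt_0}$ gives the general case.\qedm

\subsubsection{Averaging over rotations}

For every $N\times N$ orthogonal matrix $O$ there is a unitary $U_O$ with $U_O\psi_jU_O^*=\sum_lO_{lj}\psi_l$.
The map $H\mapsto U_O^*HU_O$ is an orthogonal transformation of the couplings, so it preserves their law\footnote{This well-known invariance was used to study eigenvectors in \cite{He}.}.
It conjugates each $G(t,s)$ by $U_O$, and leaves $\Omega$ invariant.

Let $\Lambda$ be a nonempty set of indices.
We call a family of functions $Z_{aj}(H)$, with $a,j\in\Lambda$, \emph{covariant} if
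\begin{equation}
U_O\,Z_{aj}(U_O^*HU_O)\,U_O^*=\sum_{l\in\Lambda}O_{lj}\,Z_{al}(H)
\label{e:cov}
\end{equation}
for all $O$ that act as the identity outside $\Lambda$.
This holds if $Z_{aj}$ depends on $j$ only through one factor $\psi_j(s)$ in each term, and is otherwise built from the $G(t,s)$, the $\psi_l(t)$ with $l\notin\Lambda$, and invariant scalar functions of $H$.
We extend such a family by zero to all $N^2$ pairs $(a,j)$.

\begin{lemma}
\label{l:rot}
If $Z$ is covariant and $\tn Z\le\kappa$ for all $H$, then
\begin{equation}
\|\av_aZ_{aa}\|_{2N}\le C\kappa\sqrt{N/|\Lambda|}.
\end{equation}
\end{lemma}

\noindent
{\em Proof:}\/
By \eqref{e:cov}, $\|\sum_aZ_{aa}\|$ has the same law as $\|\sum_{a,l}O_{la}Z_{al}\|$, where $O$ is Haar distributed on the orthogonal group of $\bbR^\Lambda$ and independent of $H$.
For fixed $H$, Lemmas~\ref{l:Haar} and \ref{l:K} bound the $L^{2N}$ norm of the latter by $C|\Lambda|^{-1/2}\sqrt N\cdot N\kappa$.\qedm

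\bigskip
We shall let $\Lambda$ be random, containing each index independently with probability $1/2$, and write $\Ex_\Lambda$ for the average.
The mean of $\sqrt{N/|\Lambda|}$, counted as zero for the empty set, is at most $2$.
So if $Z^\Lambda$ satisfies the assumptions of the lemma for each $\Lambda$, with the same $\kappa$, then
\begin{equation}
\|\Ex_\Lambda\av_aZ^\Lambda_{aa}\|_{2N}\le C\kappa .
\label{e:rot}
\end{equation}
For a macroscopic observable $M$ we define
\begin{equation}
Y_a^\Lambda=-i\sum_{I:\,I\cap\Lambda=\{a\}}2^{|I|}\frac{m_I}{|I|}\,\psi_a\Gamma_I,\qquad
M^\Lambda=\frac1N\sum_{I:\,I\cap\Lambda=\emptyset}2^{|I|}m_I\Gamma_I .
\end{equation}
Both give regular families that contain only fermions outside $\Lambda$.
Moreover $\Ex_\Lambda Y_a^\Lambda=Y_a$, and $Y_a^\Lambda=0$ for $a\notin\Lambda$.
We now apply \eqref{e:rot} three times.
The indicator function of $\Omega$ is denoted by $1_\Omega$.

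\medskip
(i) {\em Hermiticity of $B$.}\/
Take $Z^\Lambda_{aj}=1_\Omega\{\psi_j(s),Y_a^\Lambda(t)\}$.
Then $\tn{Z^\Lambda}=o(1)$ by \eqref{e:asympt}.
Since $B(s,t)-B(s,t)^*=i\av_a\{\psi_a(s),Y_a(t)\}$, we obtain
\begin{equation}
\bigl\|1_\Omega\bigl(B(s,t)-B(s,t)^*\bigr)\bigr\|_{2N}\to0 .
\label{e:real}
\end{equation}

(ii) {\em Commutation of observables.}\/
Let $\tilde M$ be a second macroscopic observable, with coefficients $\tilde m_{I'}$.
For $a\in I$, let $I_{<a}$ and $I_{>a}$ be the parts of $I$ below and above $a$.
For any operator $W$,
\begin{equation}
[W,\Gamma_I]=i^{|I|/2}\sum_{a\in I}\psi_{I_{<a}}[W,\psi_a]\,\psi_{I_{>a}} .
\end{equation}
Accordingly we take
\begin{equation}
Z^\Lambda_{aj}=1_\Omega\sum_{I:\,I\cap\Lambda=\{a\}}2^{|I|}\,i^{|I|/2}\,m_I\,\psi_{I_{<a}}[\tilde M^\Lambda(t),\psi_j]\,\psi_{I_{>a}} .
\end{equation}
If $I$ and $I'$ are disjoint and $a\in I$, the probability that $I\cap\Lambda=\{a\}$ and $I'\cap\Lambda=\emptyset$ is $2^{-|I|-|I'|}$.
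The overlapping pairs have total weight $\sum|m_I\tilde m_{I'}|\le N$.
Therefore $\Ex_\Lambda\av_aZ^\Lambda_{aa}=1_\Omega[\tilde M(t),M]+O(1/N)$.
For each $a$, the triangle inequality and \eqref{e:asympt} give $\tn{(Z^\Lambda_{aj})_j}=o(1)$, uniformly in $a$ and $\Lambda$.
Hence $\tn{Z^\Lambda}=o(1)$, and after a shift in time we conclude that
\begin{equation}
\bigl\|1_\Omega[\tilde M(t),M(s)]\bigr\|_{2N}\to0 .
\label{e:MM}
\end{equation}

(iii) {\em The bound \eqref{e:cap}.}\/
Fix $n$, $\rho_\alpha$, $t_\alpha$, and $u_\alpha$, and let $f$ be a fixed hermitian polynomial in finitely many $G(t,s)$.
Let $\gamma$ be the norm of the block matrix $(fG(u_\alpha,u_\beta)f)_{\alpha,\beta}$ at finite $N$.
It is an invariant function of $H$.
Let $W_{a\alpha}$ denote $Y_a^\Lambda(t_\alpha)$ for the observable $M_{\rho_\alpha}$, and put
\begin{equation}
E_{aj}=\sum_{\alpha=1}^n f\,\psi_j(u_\alpha)\,W_{a\alpha},\qquad
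F_{aj}=\sum_{\alpha=1}^n\psi_j(u_\alpha)\,f\,W_{a\alpha},
\end{equation}
for all $a$ and $j$.
Then
\begin{equation}
\av_jF_{aj}^*F_{aj}=\sum_{\alpha,\beta}W_{a\alpha}\,fG(u_\alpha,u_\beta)f\,W_{a\beta}
\le\gamma\sum_\alpha W_{a\alpha}^2\le4^kn\gamma .
\end{equation}
By \eqref{e:asympt} and \eqref{e:products}, the three factors in $E_{aj}$ can be reordered, with a sign when the two odd ones are exchanged, at a cost $o(1)$ in the norm $\tn\cdot$.
So $E$ is within $o(1)$ of both $(F_{aj})$ and $(-F_{aj}^*)$.
The first comparison bounds $\cn{(E_{aj})}$ and the second bounds $\cn{(E_{aj}^*)}$.
Thus on $\Omega$ we have $\tn E\le2^k\sqrt{n\gamma}+\delta_N$, with a nonrandom positive sequence $\delta_N\to0$ that does not depend on $\Lambda$.

For $a,j\in\Lambda$ take $Z^\Lambda_{aj}=1_\Omega E_{aj}/(2^k\sqrt{n\gamma}+\delta_N)$.
Then \eqref{e:rot} with $\kappa=1$ gives
\begin{equation}
\biggl\|\frac{1_\Omega}{2^k\sqrt{n\gamma}+\delta_N}\;f\sum_{\alpha=1}^nB_{\rho_\alpha}(u_\alpha,t_\alpha)\biggr\|_{2N}\le C .
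\label{e:capN}
\end{equation}
The constant does not depend on $n$, $f$, the times, or the test functions.

\subsubsection{Construction of the events}

{\em Proof of Proposition~\ref{p:limit}, assuming Proposition~\ref{p:analytic}:}\/
List the random operators that appear in \eqref{e:zeta}, \eqref{e:real}, \eqref{e:MM}, and \eqref{e:capN}, allowing only rational times and polynomials $f$ with coefficients in $\bbQ+i\bbQ$.
The list is countable, and we enumerate it independently of $N$.
By the Markov inequality, each operator $X$ in the list satisfies $\|X\|\le e\|X\|_{2N}$ with probability at least $1-e^{-2N}$.
Let ${\cal E}_N$ be the event that $\Omega$ occurs and that this inequality holds for the first $N$ operators.
Its probability is at least $1-(2N+1)e^{-2N}$.

Choose the Hamiltonians in ${\cal E}_N$.
Then each of these inequalities holds for all large $N$.
Part (a) follows from \eqref{e:central}, \eqref{e:MM}, and the Lipschitz bound.
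Part (b) follows from \eqref{e:zeta} and Lemma~\ref{l:SD}.
Part (c) follows from \eqref{e:real} and continuity in $s$.
Finally \eqref{e:capN} gives (d) for a dense set of hermitian $f\in\frG$, and both sides of \eqref{e:cap} are continuous in $f$.\qedm

\subsection{Proof of Proposition~\protect\ref{p:analytic}}

We first bound the force that would act if the couplings were independent of the operators they multiply.
Lemma~\ref{l:B} then removes the independence at the cost of a factor $n+1$ at order $n$.
This is exactly the factor gained by integrating once in time.

\begin{lemma}
\label{l:force}
Let $(W_A)$ be a fixed family, and let $T_j(J')=2\sigma\sum_AJ'_{jA}W_A$.
For $p\ge N$,
\begin{equation}
\bigl\|\,\tn{(T_j)_j}\,\bigr\|_p\le C\sqrt{p/N}\;\tn W .
\end{equation}
\end{lemma}

\noindent
{\em Proof:}\/
Call the left-hand side $x$.
Let $J''$ be another independent copy of $J$, and define the bilinear form $\Phi(J',J'')=\av_jT_j(J')^*T_j(J'')$.
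Clearly $\|\Ex\,\Phi(J',J')\|\le\tn W^2$.
The vectors $J^\pm=(J'\pm J'')/\sqrt2$ are independent standard Gaussians, and
\begin{equation}
\Phi(J',J')-\Phi(J'',J'')=\Phi(J^+,J^-)+\Phi(J^-,J^+).
\end{equation}
By Jensen's inequality it follows that
\begin{equation}
\|\Phi(J',J')\|_{p/2}\le\tn W^2+2\|\Phi(J',J'')\|_{p/2}.
\end{equation}
For fixed $J'$, apply \eqref{e:noise} in the variable $J''$ to $F_{jA}=T_j(J')^*W_A$.
With \eqref{e:products}, this bounds the last term by $C\sqrt{p/N}\,x\,\tn W$.
The same argument applies to the adjoint family.
Hence $x^2\le2\tn W^2+C\sqrt{p/N}\,x\,\tn W$, which proves the lemma.\qedm

\bigno
{\em Proof of Proposition~\ref{p:analytic}:}\/
Put $\kappa=\sqrt{p/N}\ge1$, $a_0=1$, and $a_n=\|b_n\|_{p/n}$.
Since $\psi_j^{[n]}$ is hermitian, $b_n=\cn{(\psi_j^{[n]})_j}$.

Let $0\le n<N$, and compare the coefficients of $t^n$ in \eqref{e:eom}.
The left-hand side gives $(n+1)\psi_j^{[n+1]}$.
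The noise gives $2\sigma\sum_A(J_{jA}-\partial_{jA})X_A^{[n]}$.
We apply Lemma~\ref{l:B} to it, in the space of families with norm $\cn\cdot$ and with exponent $p/(n+1)\ge1$, and then Lemma~\ref{l:force} for fixed $J$.
This bounds its $L^{p/(n+1)}$ norm by
\begin{equation}
(n+1)\,C\kappa\,\bigl\|\,\tn{(X_A^{[n]})_A}\,\bigr\|_{p/(n+1)} .
\end{equation}
The reaction gives
\begin{equation}
\sum_{n_1+n_2+n_3=n-1}\frac{2\sigma^2}{n_1+n_2+1}\sum_{A\not\ni j}\bigl[X_A^{[n_1]}\psi_j^{[n_2]},X_A^{[n_3]}\bigr],
\end{equation}
which we bound by \eqref{e:reaction}.
Now insert \eqref{e:Xn} in both terms, use H\"older's inequality, and divide by $n+1$.
We arrive at
\begin{equation}
a_{n+1}\le C\kappa\!\!\sum_{n_1+\cdots+n_{q-1}=n}\!\!a_{n_1}\cdots a_{n_{q-1}}
+C\!\!\sum_{n_1+\cdots+n_{2q-1}=n-1}\!\!a_{n_1}\cdots a_{n_{2q-1}} .
\end{equation}
For $y>0$, the partial sums $s_n=\sum_{m=0}^na_my^m$ therefore obey
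\begin{equation}
s_{n+1}\le1+C\kappa y\,s_n^{q-1}+Cy^2s_n^{2q-1}.
\end{equation}
If $y=c/\kappa$ with $c$ small enough, induction gives $s_n\le2$ for all $n\le N$.
Hence $a_n\le(\kappa/c)^n$, which is \eqref{e:moments}.

Now take $p=2N$.
For each $n$ with $1\le n\le N$, the Markov inequality shows that $b_n\le(e\sqrt2/c)^n$ except with probability $e^{-2N}$.
By Lemma~\ref{l:K}, we also have $\|H\|\le CN$ except with probability $e^{-2N}$.
On this event $b_n\le(2\|H\|/n)\,b_{n-1}\le2Cb_{n-1}$ for every $n>N$.
This proves the statement about $\Omega$.\qedm

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Some facts about Gaussian variables}

We collect here three inequalities used above.
The first is a form of the noncommutative Khintchine inequality \cite{LP}.
It is the only place where the dimension of the Hilbert space enters our estimates.

\begin{lemma}
\label{l:K}
Let $F_\nu$ be fixed $D\times D$ matrices, where $D=2^{N/2}$, and let $\gamma_\nu$ be independent standard Gaussian variables.
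Put $v=\max\{\|\sum_\nu F_\nu^*F_\nu\|,\|\sum_\nu F_\nu F_\nu^*\|\}$.
Then $\|\sum_\nu\gamma_\nu F_\nu\|_p\le C\sqrt{pv}$ for all $p\ge N$, with a universal constant $C$.
\end{lemma}

\noindent
{\em Proof:}\/
Theorem~4.1.1 of \cite{Tropp} states that $\prob[\|\sum_\nu\gamma_\nu F_\nu\|\ge x]\le2De^{-x^2/(2v)}$.
Integrate this bound and note that $(2D)^{1/p}\le2$.\qedm

\bigskip
The second combines the Gaussian rotation of Maurey and Pisier \cite{Pisier} with Bernstein's inequality.
The same combination was used for gradients of polynomials in \cite{EI}.

\begin{lemma}
\label{l:B}
Let $J$ and $J'$ be independent standard Gaussian vectors.
Let $u_I(J)$ be polynomials of degree at most $n$ with values in a finite-dimensional normed space.
Then, for $p\ge1$,
\begin{equation}
\Bigl\|\sum_I\Bigl(J_I-\frac{\partial}{\partial J_I}\Bigr)u_I(J)\Bigr\|_p\le(n+1)\Bigl\|\sum_IJ'_I\,u_I(J)\Bigr\|_p ,
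\label{e:Bern}
\end{equation}
where the $L^p$ norms are taken with respect to the norm of that space.
\end{lemma}

\noindent
{\em Proof:}\/
Consider
\begin{equation}
F(\vartheta)=\Ex_{J'}\sum_I(J_I\sin\vartheta-J_I'\cos\vartheta)\,u_I(J\cos\vartheta+J'\sin\vartheta).
\end{equation}
The two rotated vectors are independent standard Gaussians, so $\|F(\vartheta)\|_p\le\|\sum_IJ_I'u_I(J)\|_p$ for every $\vartheta$.
The function $F$ is a trigonometric polynomial of degree at most $n+1$ with values in $L^p$.
Bernstein's inequality, which extends to normed spaces by the Hahn--Banach theorem, gives $\|F'(0)\|_p\le(n+1)\max_\vartheta\|F(\vartheta)\|_p$.
A direct computation shows that $F'(0)$ is the sum on the left-hand side of \eqref{e:Bern}.\qedm

\bigskip
The third is a comparison due to Marcus and Pisier \cite{MP}.

\begin{lemma}
\label{l:Haar}
Let $O$ be a Haar distributed $m\times m$ orthogonal matrix, and let $W$ be an $m\times m$ matrix of independent standard Gaussian variables.
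For fixed operators $Z_{al}$ and $p\ge1$,
\begin{equation}
\Bigl\|\sum_{a,l}O_{la}Z_{al}\Bigr\|_p\le\sqrt{\frac3m}\,\Bigl\|\sum_{a,l}W_{la}Z_{al}\Bigr\|_p .
\end{equation}
\end{lemma}

\noindent
{\em Proof:}\/
In the polar decomposition $W=O|W|$, the factor $O$ is Haar distributed and independent of $|W|$.
By symmetry, $\Ex|W|$ is a multiple $\mu$ of the identity.
We have $\Ex\operatorname{Tr}|W|^2=m^2$ and $\Ex\operatorname{Tr}|W|^4=m^2(2m+1)$, so H\"older's inequality gives $\mu\ge\sqrt{m/3}$.
The claim follows from $\Ex[W\,|\,O]=\mu O$ and Jensen's inequality.\qedm

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
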